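# Stable high-resolution recovery of random sparse images from low frequencies: the exact threshold in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much bandwidth is needed to recover a random sparse image, at full pixel resolution, from noisy Fourier coefficients in a convex passband. Each pixel of a $d$-dimensional grid is active independently with a fixed probability $\rho$, active pixels have Gaussian amplitudes, and no separation is imposed. We show that the optimal mean squared error is proportional to the noise variance if the volume of the passband exceeds $\rho$ and its lattice width exceeds an explicit number $w_c(\rho)$, and that this fails if either inequality is strictly reversed. When the volume exceeds $\rho$, we also find the exact exponent of the error. Neither the threshold nor the exponent improves with a training set, even one that reveals the support. For $m$ active pixels out of $p$ and small $\rho$, the critical number of measurements is about $2\sqrt{mp}$ in one dimension, about $4m$ for a square passband in two dimensions, and $m$ in three or more dimensions, where low frequencies attain the same threshold as Gaussian measurements. The results concern optimal estimators, without computational constraints.

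## 1 Introduction

Divide $[0,1]^d$ into $p=N^d$ pixels indexed by $j\in\mathbb Z_N^d$. Let $\varphi_j$ be their $\mathcal L_2$-normalized indicator functions, which span the high-resolution space $\mathcal G_p$. Fix $\rho\in(0,1)$ and consider the random field
$$F=\sum_j X_j\varphi_j .$$
The support $S$ of $X$ contains each pixel independently with probability $\rho$, and the amplitudes $X_j$, $j\in S$, are independent standard complex Gaussians. Given $S$, the field is Gaussian of rank $m=|S|$, with principal eigenspace $\mathcal E_m=\operatorname{span}\{\varphi_j:j\in S\}$.

The *passband* is a compact convex set $\Omega\subset(-\frac12,\frac12)^d$ with non-empty interior. With $\psi_k(u)=e^{2\pi\mathrm i\langle k,u\rangle}$, we observe
$$Y_k=\langle F,\psi_k\rangle+\sigma W_k,\qquad k\in\mathbb Z^d\cap N\Omega, \tag{1}$$
where the $W_k$ are independent standard complex Gaussians. These $q$ exponentials span the sampling space $\mathcal F_q$, and $q/p\to|\Omega|$. The smallest errors per pixel, without and with knowledge of the support, are
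$$\mathcal M(\sigma)=p^{-1}\mathbb E\|F-\mathbb E[F\mid Y]\|^2,\qquad \mathcal M_{\rm or}(\sigma)=p^{-1}\mathbb E\|F-\mathbb E[F\mid Y,S]\|^2 .$$
Suppose that we also have a training set of images with the same support and independent amplitudes. Whatever its size and noise level, the optimal error then lies between $\mathcal M_{\rm or}$ and $\mathcal M$. We call recovery *stable* if $\limsup_{N\to\infty}\mathcal M(\sigma)=\mathcal O(\sigma^2)$ as $\sigma\to0$.

Stability turns out to depend on two features of the passband: its volume $|\Omega|$ and its *lattice width*
$$w=\min_{v\in\mathbb Z^d\setminus\{0\}}\ \max_{\omega,\omega'\in\Omega}\langle\omega-\omega',v\rangle .$$
We prove that recovery is stable if
$$|\Omega|>\rho\qquad\text{and}\qquad w>w_c(\rho):=\frac{\frac4\pi\sqrt{\rho(1-\rho)}\arccos\sqrt\rho-\rho}{1-2\rho}, \tag{2}$$
and is not stable if either inequality is strictly reversed. Here $w_c(\frac12)=\frac12+\frac1\pi$ by continuity.

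The first condition counts unknowns. The second comes from rare clusters of sources along lattice lines. The main work is to show that, for $d\ge2$, no other configuration affects the threshold.

### 1.1 Motivation and relation to previous work

Our starting point is the GS-FPCA method of Gataric (2020). It learns $\mathcal E_m$ by functional principal component analysis and then applies generalized sampling (Adcock et al., 2013). Its aim is to make $q$ depend on the rank $m$ and not on the resolution $p$. Its guarantees assume that $\cos\angle(\mathcal E_m,\mathcal F_q)$ is bounded away from zero, which leaves open how large $q$ must be.

We answer this question for the sparsest possible principal components, placed at random. Since $w_c(\rho)\sim2\sqrt\rho$ as $\rho\to0$, the critical ratio $q/m$ stays bounded as the image becomes sparser exactly when $d\ge2$. We also show that the cosine tends to zero polynomially in $p$, even when recovery is stable.

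Deterministic super-resolution theory either assumes a minimum separation (Candès and Fernandez-Granda, 2014) or pays a factor exponential in the size of the largest cluster (Donoho, 1992; Demanet and Nguyen, 2015; Li and Liao, 2017; Batenkov et al., 2019). Kunis and Nagel (2020) and Li (2024) show that in several dimensions the geometry of a cluster matters. A random set of positive density contains clusters of every shape, so worst-case bounds do not locate a threshold for the average error.

For Gaussian sensing matrices, Wu and Verdú (2012) place the threshold at $q/p=\rho$. For the related problem of sampling a bandlimited function at random points, Nordio et al. (2007) observed numerically a power law for the small eigenvalues, and a resulting divergence of the least-squares error. Tucci and Whiting (2012) bound the extreme singular values of random Vandermonde matrices. We know of no published exact threshold for (1).

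Our proofs borrow several ideas. Combining a dimension count with a sharp-threshold inequality follows the work of Kudekar et al. (2017) on erasure codes, although we use an inequality of Grimmett and Piza (1997) in place of double transitivity. Testing zero sets against Green potentials is classical (Koosis, 1992). The reduction to lines is an argument of Cayley–Bacharach type, and it uses the scarcity of lattice points on curves (Bombieri and Pila, 1989; Castryck et al., 2020).

Sections 2 and 3 give local estimates, first on a line and then in a box. Section 4 states the main theorems and Section 5 lists open questions. All proofs are in Appendix A.

| Symbol | Description |
|---|---|
| $p,\ q,\ m$ | Numbers of pixels, measurements and active pixels |
| $\Omega,\ w$ | Passband and its lattice width |
| $B_L$ | The box $\{-L,\dots,L\}^d$ |
| $\kappa_y(T)$ | Amplification at site $y$ for the support $T$ |
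| $s_*$ | Tail exponent of the amplification |

The constants $c,C$, the $o(\cdot)$ terms and the meaning of "large $L$" may depend on $d,\rho,\Omega$ and on fixed parameters such as $s,\delta,\epsilon,a$. They never depend on $N$, $\sigma$, or the sets and vectors involved.

## 2 Noise amplification

For a finitely supported $x:\mathbb Z^d\to\mathbb C$, put
$$\hat x(\omega)=\sum_jx_je^{-2\pi\mathrm i\langle\omega,j\rangle},\qquad \|x\|_\Omega=\max_{\omega\in\Omega}|\hat x(\omega)|\le\|x\|_1 .$$
For a finite set $T$ and a site $y$, define
$$\kappa_y(T)=\max\bigl\{|x_y|:\ \operatorname{supp}x\subseteq T\cup\{y\},\ \|x\|_\Omega\le1\bigr\}.$$
This quantity increases with $T$, and $\kappa_y(\emptyset)=1$. By the Hahn–Banach theorem there is a measure $\nu$ on $\Omega$, of total variation $\kappa_y(T)$, such that
$$Q(j)=\int e^{-2\pi\mathrm i\langle\omega,j\rangle}\,d\nu(\omega)\quad\text{satisfies}\quad Q(y)=1,\qquad Q=0\text{ on }T\setminus\{y\}. \tag{3}$$
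For a polynomial $g$, let $|g|_1$ be the sum of the moduli of its coefficients, and let $gx$ be the vector $(g(j)x_j)_j$.

**Lemma 1.** *If $x$ is supported in $B_L$, then $\|gx\|_\Omega\le|g|_1(CL^2)^{\deg g}\|x\|_\Omega$. Moreover, for $T,D\subseteq B_L$ and $y\in B_L$,*
$$\kappa_y(T\cup D)\le(CL^2)^{|D|}\kappa_y(T).$$

### 2.1 Random sources on a line

Define
$$\Lambda(t)=\log(1-\rho+\rho e^t),\qquad R(s)=\frac2\pi\int_0^\infty\frac{\Lambda'(s\tau)}{\cosh\tau}\,d\tau .$$
The function $R$ increases continuously and strictly from $R(0)=\rho$ to $R(\infty)=1$. For $w\in(\rho,1)$, we define $s_*=s_*(\rho,w)$ by
$$R(s_*)=w. \tag{4}$$
The substitution $u=e^{-\tau}$ and partial fractions give
$$R(2)=\frac4\pi\int_0^1\frac{\rho\,du}{(\rho+(1-\rho)u^2)(1+u^2)}=w_c(\rho). \tag{5}$$
Thus $s_*>2$ exactly when $w>w_c(\rho)$.

We always have $|\Omega|\le w<1$, because $\omega\mapsto\langle\omega,v\rangle \bmod 1$ carries Haar measure on the torus to Haar measure on the circle. Hence $s_*$ is defined whenever $|\Omega|>\rho$.

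In this section and the next, $X$ and $S$ are defined on all of $\mathbb Z^d$.

**Proposition 2.** *Let $d=1$ and let $\Omega$ be any interval of length $w\in(\rho,1)$.*

*(a) For $0<s<s_*$, every sufficiently small $\delta>0$ and large $L$,*
$$\mathbb P\{\kappa_0(S\cap B_L)>e^{\delta L}\}\le e^{-s\delta L}.$$

*(b) For $s>s_*$ there is $\delta>0$ such that, for large $L$,*
$$\mathbb P\{0\in S,\ \kappa_0(S\cap B_L)\ge e^{\delta L}\}\ge e^{-s\delta L}.$$

## 3 Random sources in several dimensions

Call a subset of $B_L$ *tame* if it can be written as $T\cup D$, where
$$\max_{y\in B_L}\kappa_y(T)\le e^{\sqrt L} \tag{6}$$
and $|D|\le L^{1.001}$. The volume condition alone makes the support tame, except on an event far rarer than those in Proposition 2.

**Proposition 3.** *If $|\Omega|>\rho$ and $L$ is large, then $S\cap B_L$ is tame with probability at least $1-\exp(-cL^{1.001})$.*

### 3.1 Reduction to lines

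We know nothing about the exceptional set $D$ except its size, so we treat it deterministically. A *line* means an affine line through at least two points of $B_L$.

**Lemma 4.** *Fix $0<a\le0.01$ and let $L$ be large. Let $D\subseteq B_L$ have at most $2L^{1+a}$ points, with at most $2L^{1-3a}$ on any line. For each $y\in D$ there is a polynomial $g$ with $g(y)=1$, $g=0$ on $D\setminus\{y\}$, and*
$$\max\{\deg g,\ \log|g|_1\}\le L^{1-a/2}.$$

Let $\mathcal P_L$ be the set of products of at most $L^{0.04}$ affine functions with integer coefficients in $[-4L^2,4L^2]$. It has $e^{o(L)}$ elements.

**Proposition 5.** *Fix $0<a\le0.01$. Let $T,D\subseteq B_L$, where $T$ satisfies (6) and $|D|\le L^{1+a}$. One can select at most $L^{4a}$ lines $\ell$ and polynomials $g_\ell\in\mathcal P_L$ such that every $x$ supported in $T\cup D$ satisfies:*

*(i) $|x_y|\le e^{o(L)}\|x\|_\Omega$ if $y$ lies on no selected line;*

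*(ii) $\|g_\ell\,x\mathbf 1_\ell\|_\Omega\le e^{o(L)}\|x\|_\Omega$ for every selected line;*

*(iii) $\|x\|_\infty\le e^{o(L)}\bigl(\|x\|_\Omega+\max_\ell\|g_\ell\,x\mathbf 1_\ell\|_\infty\bigr)$.*

### 3.2 Local recovery with known and unknown support

It follows that a box has the same tail exponent as its worst line. The second part of the next result allows two signals with different supports. Their union may be too dense for any injectivity argument, so the proof also uses the randomness of the amplitudes.

**Proposition 6.** *Let $|\Omega|>\rho$ and $0<s<s_*$. The following hold for every sufficiently small $\delta>0$ and large $L$.*

*(a) With probability at least $1-e^{-s\delta L}$, every $x$ supported in $S\cap B_L$ satisfies $\|x\|_\infty\le e^{\delta L}\|x\|_\Omega$.*

*(b) For any weights $\chi:B_L\to[-1,1]$ with $\chi_0=1$, there is a set $\mathcal X\subseteq\mathbb C^{B_L}$ with $\mathbb P\{X|_{B_L}\in\mathcal X\}\ge1-e^{-s\delta L}$ such that*
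$$|x_0-x_0'|\le e^{\delta L}\|\chi(x-x')\|_\Omega\qquad\text{for all }x,x'\in\mathcal X .$$

## 4 The threshold for stable recovery

**Theorem 7.** *Consider model (1), with $d\ge1$ and $\rho\in(0,1)$ fixed.*

*(a) If $|\Omega|<\rho$, then $\liminf_{N\to\infty}\mathcal M_{\rm or}(\sigma)\ge\rho-|\Omega|$ for every $\sigma>0$.*

*(b) If $|\Omega|>\rho$, define $s_*$ by (4), with $w$ the lattice width of $\Omega$. For every $\epsilon\in(0,s_*)$ there are $c,C>0$ such that, for $0<\sigma\le\frac12$ and $N\ge C\log(1/\sigma)$,*
$$c\,\sigma^{\min\{2,\,s_*+\epsilon\}}\le\mathcal M_{\rm or}(\sigma)\le\mathcal M(\sigma)\le C\,\sigma^{\min\{2,\,s_*-\epsilon\}} .$$

*In particular, both errors are of exact order $\sigma^2$ under (2). If $|\Omega|<\rho$ or $w<w_c(\rho)$, recovery is not stable, even when the support is known.*

In this model, a training set may therefore improve constants and simplify computation, but it changes neither the threshold nor the exponent.

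### 4.1 The subspace angle and GS-FPCA

With ideal training, GS-FPCA is the least-squares reconstruction $\hat F_{\rm LS}$ in $\mathcal E_m$. We can evaluate both its error and the angle on which its analysis rests,
$$\cos\angle(\mathcal E_m,\mathcal F_q)=\min\{\|Q_{\mathcal F_q}f\|:f\in\mathcal E_m,\ \|f\|=1\},$$
where $Q_{\mathcal F_q}$ is the orthogonal projection onto $\mathcal F_q$.

**Theorem 8.** *If $|\Omega|>\rho$, then as $N\to\infty$,*
$$\cos\angle(\mathcal E_m,\mathcal F_q)=p^{-1/s_*+o_{\mathbb P}(1)},\qquad
\frac{\mathbb E[\|\hat F_{\rm LS}-F\|^2\mid S]}{p\sigma^2}=\begin{cases}\mathcal O_{\mathbb P}(1),&s_*>2,\\ p^{2/s_*-1+o_{\mathbb P}(1)},&s_*\le2.\end{cases}$$

Thus the ideal GS-FPCA reconstruction has bounded noise amplification throughout the region (2), although its angle condition fails there.

### 4.2 Measurements per source

**Corollary 9.** *Let $\Omega$ range over the dilates of a convex body of volume $V_0$ and lattice width $w_0$, placed inside $(-\frac12,\frac12)^d$. Recovery is stable if the limiting ratio $q/m=|\Omega|/\rho$ exceeds*
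$$r_c=\max\Bigl\{1,\ \frac{V_0}{w_0^d}\,\frac{w_c(\rho)^d}{\rho}\Bigr\},$$
*and is not stable if the ratio is smaller than $r_c$. Furthermore:*

*(a) If $d=1$, then $r_c\sim2/\sqrt\rho$ as $\rho\to0$.*

*(b) If $d=2$, then $r_c\to4V_0/w_0^2$ as $\rho\to0$. The limit is $4$ for an axis-parallel square, $\pi$ for a disc and $2$ for an $\ell_1$-ball. Its minimum over all convex shapes is $3/2$.*

*(c) If $d\ge3$, then $r_c=1$ for all sufficiently small $\rho$.*

*(d) If $d\ge4$ and the passband is an axis-parallel cube, then $r_c=1$ for every $\rho\in(0,1)$.*

No linear sensing device can be stable at a ratio below one. In cases (c) and (d), low-frequency Fourier sampling therefore has the best possible threshold.

## 5 Discussion and future work

We have not decided stability on the boundary of the region (2). We have also not tracked how the constants depend on $\rho$: the limits in Corollary 9 describe the threshold, which is computed for each fixed $\rho$. Bounds uniform in $\rho$ would be a first step towards sources off the grid.

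For an unknown support, our upper bound is attained by the posterior mean. It remains open whether an efficient algorithm reaches the same threshold without training data. Finally, it would be useful to treat wavelet models in which the probability of activity depends on the scale.

## Appendix A. Proofs of theoretical results

### A.1 Proof of Lemma 1

We use Videnskii's inequality (Borwein and Erdélyi, 1995, §5.1): on a fixed interval $I$, a trigonometric polynomial $f$ of degree $n$ satisfies $\max_I|f'|\le C_In^2\max_I|f|$.

Since $\Omega$ contains a ball, there is an integer $M\ge2$ such that every $\omega\in\Omega$ admits $d$ linearly independent vectors $v\in\mathbb Z^d$ with $\omega+v/M\in\Omega$. Only finitely many vectors $v$ occur. By convexity, $\omega+tv\in\Omega$ for $t\in[0,1/M]$.

Applying the inequality to $t\mapsto\hat x(\omega+tv)$ on this interval gives $|\nabla\hat x(\omega)|\le CL^2\|x\|_\Omega$. So multiplication by a coordinate has norm at most $CL^2$, and the first claim follows by iteration.

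For the second claim, for each $z\in D\setminus\{y\}$ multiply $x$ by $j_i-z_i$, where $i$ is chosen with $z_i\ne y_i$. This removes $z$ from the support and does not decrease $|x_y|$. ∎

### A.2 Proof of Proposition 2

Let $\mathbb T$ be the unit circle, with normalized measure $d\zeta$. Fix $r\in(0,1)$. For a probability measure $\mu$ on $\mathbb T$, define
$$K(z,\zeta)=\log\frac{|z-r\zeta|}{|1-\zeta|},\qquad G_\mu(\zeta)=\int K(z,\zeta)\,d\mu(z),\qquad b_\mu=-\min_{\mathbb T} G_\mu,\qquad g_\mu=G_\mu+b_\mu .$$
The function $G_\mu$ has mean zero and is positive outside the arc $\Gamma=\{|1-\zeta|\ge1-r\}$. Hence $b_\mu>0$, and the minimum is attained on $\Gamma$.

**Lemma 10.** *For every $u>0$,*
$$\int_{\mathbb T}\Lambda(ug_\mu)\,d\zeta\le ub_\mu\bigl(R(u)+ub_\mu/4\bigr).$$

*Proof.* On the unit disc, let
$$\Phi(\xi)=b_\mu+\int\log\frac{1-\xi\bar z}{1-\xi}\,d\mu_r(z),$$
where $\mu_r$ is the convolution of $\mu$ with the Poisson kernel of parameter $r$. Then $\operatorname{Re}\Phi$ is the Poisson integral of $g_\mu\ge0$, and $\Phi(0)=b_\mu$.

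For $z\ne1$, the fraction maps the disc onto a half-plane with $0$ on its boundary, so its argument ranges over an interval of length $\pi$. Averaging over $z$, we find a real $\theta$ such that $\Phi-\mathrm i\theta$ takes values in the half-strip $\{x+\mathrm iy:x>0,\ |y|<\pi/2\}$.

Let $\lambda$ be the odd function equal to $\Lambda(ux)$ for $x\ge0$. The harmonic function on the strip $|y|<\pi/2$ with values $\lambda$ on both boundary lines is
$$H(x+\mathrm iy)=\int_0^\infty\frac{\lambda(x+\tau)+\lambda(x-\tau)}2\,k_y(\tau)\,d\tau,\qquad k_y(\tau)=\frac2\pi\,\frac{\cos y\cosh\tau}{\sinh^2\tau+\cos^2y}.$$
Here $k_y$ is a probability density on $(0,\infty)$. Its tail beyond $t$ is $\frac2\pi\arctan(\cos y/\sinh t)$, which is largest at $y=0$.

For $x\ge0$,
$$\lambda(x+\tau)+\lambda(x-\tau)=\int_{\tau-x}^{\tau+x}u\Lambda'(u|v|)\,dv .$$
Since $0\le\Lambda''\le\frac14$, this integral lies between $2\Lambda(ux)$ and $2ux(\Lambda'(u\tau)+ux/4)$. As $\Lambda'$ is increasing, the comparison of tails gives
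$$\Lambda(ux)\le H(x+\mathrm iy)\le ux\bigl(R(u)+ux/4\bigr).$$
Fatou's lemma and the mean value property of $H\circ(\Phi-\mathrm i\theta)$ now yield $\int\Lambda(ug_\mu)\,d\zeta\le H(b_\mu-\mathrm i\theta)$, which proves the lemma. ∎

**Part (a).** Choose $s_1\in(s,s_*)$ and $w'\in(R(s_1),w)$. Put
$$\eta=w'-R(s_1),\qquad M=2L+1,\qquad n=\lfloor w'M\rfloor,\qquad \zeta_t=e^{2\pi\mathrm it/M},$$
and let $T=(S\cap B_L)\setminus\{0\}$. Since $w'>\rho$, we have $|T|<n$ except with probability $e^{-cL}$. This is negligible for small $\delta$, so assume $|T|<n$. Fix $\epsilon>0$, and choose $r$ with $\log(1/r)\le\epsilon$.

The minimax theorem, with $\nu$ ranging over probability measures on $\Gamma$, gives
$$\min_\nu\max_{z\in\mathbb T}\Bigl[\sum_{t\in T}K(z,\zeta_t)+(n-|T|)\int K(z,\zeta)\,d\nu(\zeta)\Bigr]=\max_\mu\Xi_\mu,\qquad \Xi_\mu:=\sum_{t\in T}g_\mu(\zeta_t)-nb_\mu .$$
The functions $K(z,\cdot)$ have uniformly bounded variation on $\Gamma$. Replacing $(n-|T|)\nu$ by unit masses at $n-|T|$ equally spaced quantiles therefore changes the bracket by $\mathcal O_r(1)$.

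Let $P(z)=\prod(z-\zeta)/(1-\zeta)$, where $\zeta$ runs over these quantiles and the points $\zeta_t$, $t\in T$. Since $|z-r\zeta|^2\ge r|z-\zeta|^2$,
$$\log\max_{\mathbb T}|P|\le\max_\mu\Xi_\mu+\epsilon M/2+\mathcal O_r(1).$$
Let $\omega_0$ be the right endpoint of $\Omega$, and let $P_k$ be the coefficients of $P$. For $x$ supported in $T\cup\{0\}$,
$$x_0=\sum_tx_te^{-2\pi\mathrm i\omega_0t}P(\zeta_t)=\sum_{k=0}^nP_k\,\hat x(\omega_0-k/M).$$
Hence $\kappa_0(T)\le(n+1)\max_{\mathbb T}|P|$.

The functions $\zeta\mapsto\int\log|z-r\zeta|\,d\mu(z)$ are uniformly bounded and equicontinuous. They thus have a finite $\epsilon$-net in the uniform norm, independent of $L$. Restricting $\mu$ to this net lowers $\max_\mu\Xi_\mu$ by at most $3\epsilon M$. Consequently, for large $L$, the inequality $\kappa_0(T)>e^{\delta L}$ forces $\Xi_\mu\ge\delta'M$ for some $\mu$ in the net, where $\delta'=\delta/2-5\epsilon$. We take $\epsilon$ small enough that $\delta'>0$.

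Fix such a $\mu$ and write $b=b_\mu$. The only singularity of $g_\mu$ is logarithmic, so
$$\sum_{0<|t|\le L}\Lambda(ug_\mu(\zeta_t))=M\int\Lambda(ug_\mu)\,d\zeta+o(M).$$
For $0<u\le s_1$, Chernoff's inequality and Lemma 10 give
$$\mathbb P\{\Xi_\mu\ge\delta'M\}\le\exp\bigl(-M[u\delta'+ub(\eta-ub/4)]+o(M)\bigr).$$
If $s_1b\le2\eta$, take $u=s_1$; the bracket is then at least $s_1\delta'$. Otherwise take $u=2\eta/b$; the bracket is then at least $\eta^2$, which exceeds $s_1\delta'$ for small $\delta$. A union bound over the net proves (a) once $\epsilon$ is so small that $2s_1\delta'>s\delta$.

**Part (b).** By modulation we may centre $\Omega$ at zero. Let $\kappa=\kappa_0(T)$, with $T$ as above. The function $Q$ in (3) is entire and satisfies $|Q(z)|\le\kappa e^{\pi w|\operatorname{Im}z|}$.

For $|\xi|<1$, put
$$z=\frac{2L\xi}{1+\xi^2},\qquad h=\frac{L(1-\xi^2)}{1+\xi^2}.$$
Both numbers $h\pm\mathrm iz=L(1\pm\mathrm i\xi)/(1\mp\mathrm i\xi)$ have positive real part, so $\operatorname{Re}h\ge|\operatorname{Im}z|$. Thus $Q(z)e^{-\pi wh}$ is bounded by $\kappa$ on the disc, and it equals $e^{-\pi wL}$ at $\xi=0$. Jensen's inequality for its zeros gives
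$$\log\kappa\ge Z-\pi wL,\qquad Z:=\sum_{t\in T}\operatorname{arccosh}(L/|t|).$$
Moreover,
$$L^{-1}\log\mathbb Ee^{uZ}\to\int_{-1}^1\Lambda\bigl(u\operatorname{arccosh}(1/|x|)\bigr)dx=\pi uR(u).$$

Tilt the law of $T$ by $e^{s_*Z}$. The sites remain independent, $Z$ has variance $\mathcal O(L)$, and the mean of $Z/L$ tends to $\pi w+\delta_1$, where $\delta_1=\pi s_*R'(s_*)>0$. Undoing the tilt gives, for each $\delta<\delta_1$,
$$\mathbb P\{Z-\pi wL\ge\delta L\}\ge e^{-s_*\delta_1L-o(L)}.$$
Choose $\delta<\delta_1$ with $s\delta>s_*\delta_1$. The event $0\in S$ is independent of $T$ and costs only a factor $\rho$. ∎

### A.3 Proof of Proposition 3

Write $\mathbb P_u$ for the law of a Bernoulli$(u)$ subset $S$ of a finite set. The next lemma is a form of the inequality of Grimmett and Piza (1997).

**Lemma 11.** *Let $\mathcal D$ be a family closed under taking subsets, with $\mathbb P_{u_2}(\mathcal D)\ge\beta>0$. Let $\mathcal A$ be the event that at least $t$ points must be deleted from $S$ to reach $\mathcal D$. For $u_1<u_2$,*
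$$\mathbb P_{u_1}(\mathcal A)\le e^{-4\beta(u_2-u_1)t}.$$

*Proof.* The event $\mathcal A$ is increasing, and we may assume it is non-empty. Let $H(S)$ be the number of points that must be added to $S$ to enter $\mathcal A$. Then $H=0$ on $\mathcal A$, $H\ge t$ on $\mathcal D$, and $|S|+H(S)$ is increasing. For $u\le u_2$, Harris's inequality gives
$$u(1-u)\frac d{du}\mathbb P_u(\mathcal A)=\operatorname{Cov}_u(|S|,\mathbf 1_{\mathcal A})\ge-\operatorname{Cov}_u(H,\mathbf 1_{\mathcal A})=\mathbb E_uH\cdot\mathbb P_u(\mathcal A)\ge\beta t\,\mathbb P_u(\mathcal A).$$
Integrating over $[u_1,u_2]$ proves the claim. ∎

Choose $\rho<\rho_1<\rho_2<|\Omega|$. Put $M=4L+1$ and identify $B_{2L}$ with $\mathbb Z_M^d$. The vectors
$$a_y=M^{-d/2}\bigl(e^{-2\pi\mathrm i\langle k,y\rangle/M}\bigr)_{k\in\mathbb Z^d\cap M\Omega}$$
satisfy $\sum_ya_ya_y^*=I$ and $\|a_y\|_2\le1$. For any $S\subseteq B_{2L}$, it follows that
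$$\sum_y\operatorname{dist}\bigl(a_y,\operatorname{span}\{a_j:j\in S\}\bigr)^2\ge|\mathbb Z^d\cap M\Omega|-|S| .$$
Under $\mathbb P_{\rho_2}$, all the summands have the same law. So there is $\beta>0$, independent of large $L$, such that the summand at $y=0$ is at least $\beta$ with probability at least $\beta$. Since $\|\sum x_ja_j\|_2\le\|x\|_\Omega$, we obtain
$$\mathbb P_{\rho_2}\{\kappa_0(S\cap B_{2L})\le\beta^{-1/2}\}\ge\beta .$$

Apply Lemma 11 with $t=\log^2L$, and then Lemma 1. Under $\mathbb P_{\rho_1}$, except with probability $e^{-c\log^2L}$,
$$\kappa_0(S\cap B_{2L})\le\beta^{-1/2}(CL^2)^{\log^2L}\le e^{\sqrt L}.$$
For $y\in B_L$ we have $B_L\subseteq y+B_{2L}$. A union bound over $y$ thus shows that $S\cap B_L$ satisfies (6) with $\mathbb P_{\rho_1}$-probability at least $\frac12$.

Property (6) passes to subsets. A second application of Lemma 11, with densities $\rho<\rho_1$ and $t=L^{1.001}$, completes the proof. ∎

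### A.4 Proof of Lemma 4

We use Theorem 3 of Castryck et al. (2020): an integral affine plane curve over $\mathbb Q$ of degree $e$ has at most $Ce^3L^{1/e}(\log L+e)$ integer points in $[-L,L]^2$, with $C$ an absolute constant.

**Step 1: linear independence.** Let $k=\lceil3L^{1-3a}\rceil$. We claim that the integer vectors $v_y=(y^\alpha)_{|\alpha|\le k}$, $y\in D$, are linearly independent.

Otherwise some $x\ne0$ supported in $D$ satisfies $\sum_jh(j)x_j=0$ for every polynomial $h$ of degree at most $k$. We reach a contradiction by multiplying $x$ by polynomials of total degree at most $k$ until exactly one non-zero entry remains.

Put $t=\lceil L^{0.1}\rceil$. For each pair of coordinates in turn, let $D_2$ denote the projection of the current support onto that coordinate plane, and proceed as follows.

1. Suppose no non-zero polynomial of degree at most $t$ vanishes on $D_2$. Then $D_2$ contains a unisolvent set of $\binom{t+2}2$ points. Multiplying by one of its Lagrange polynomials removes at least $t^2/2$ points and leaves a non-zero vector. Repeat this while possible. The degree used is at most $2|D|/t\le4L^{0.91}$.

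2. Now a non-zero rational polynomial of degree at most $t$ vanishes on $D_2$. Take a minimal product of its $\mathbb Q$-irreducible factors that vanishes on $D_2$, and multiply by all these factors but one. By minimality the vector stays non-zero. Its projected support lies on the remaining irreducible curve.

3. If that curve is not a line, it has at most $CL^{0.9}$ integer points in the square. Remove all but one of the projected points with linear factors.

In total these steps use degree $\mathcal O(L^{0.91})$. Every two-dimensional coordinate projection of the support is now collinear, so the support itself is collinear. (For $d=1$ this holds from the start.) At most $2L^{1-3a}$ further linear factors leave a single point. Since $1-3a\ge0.97$, the total degree is at most $k$, which proves the claim.

**Step 2: bounds on the coefficients.** The parallelepiped spanned by the $v_y$ has volume at least one, since its Gram determinant is a positive integer. Also $\|v_y\|_2\le e^{Ck\log L}$.

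Put $\tau=\exp(-L^{1-a})$. As long as possible, remove a point whose vector lies within distance $\tau$ of the span of the other remaining vectors. Let $E$ be the set of removed points. Expanding the volume in the order of removal gives
$$1\le\tau^{|E|}e^{C|D|k\log L},\qquad\text{and hence}\qquad|E|\le CL^{1-a}\log L .$$

For $u\in D\setminus E$, the stopping rule provides a polynomial $f_u$ of degree at most $k$ that equals $1$ at $u$ and $0$ elsewhere on $D\setminus E$. Its coefficient vector has Euclidean norm at most $1/\tau$.

For $y\in D$, let $h_y$ be the product over $z\in E\setminus\{y\}$ of factors $(j_i-z_i)/(y_i-z_i)$, with $i$ chosen so that $y_i\ne z_i$. Define
$$g_u=h_uf_u\quad(u\in D\setminus E),\qquad g_y=h_y-\sum_{u\in D\setminus E}h_y(u)\,g_u\quad(y\in E).$$
These polynomials take the required values on $D$. Their degrees and the logarithms of their coefficient norms are at most $CL^{1-a}\log^2L$. ∎

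### A.5 Proof of Proposition 5

While some line contains more than $L^{1-3a}$ remaining points of $D$, select it and remove those points. This selects at most $L^{4a}$ lines and leaves a set $D'$. Every line is the common zero set of affine functions with integer coefficients bounded by $4L^2$.

Let $y\in B_L$ lie on no selected line. Apply Lemma 4 to $D'\cup\{y\}$. For each selected line, multiply the resulting polynomial by one of these affine functions that vanishes on the line but not at $y$. The product $g$ has $|g(y)|\ge1$, and $gx$ is supported in $T\cup\{y\}$. So (i) follows from (6) and Lemma 1.

Let $x'$ be the restriction of $x$ to the union of the selected lines. By (i), $\|x'\|_\Omega\le e^{o(L)}\|x\|_\Omega$. Define $g_\ell$ as the product, over the other selected lines $\ell'$, of an affine function that vanishes on $\ell'$ but not identically on $\ell$. Then $g_\ell x'=g_\ell\,x\mathbf 1_\ell$, and Lemma 1 gives (ii).

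The polynomial $g_\ell$ has at most $L^{4a}$ zeros on $\ell$, and has modulus at least one at the other integer points of $\ell$. So the bound in (iii) holds outside a set $E$ of at most $L^{8a}$ points. For $y\in E$, Lemma 1 gives
$$|x_y|\le(CL^2)^{|E|}\|x\mathbf 1_E\|_\Omega\le e^{o(L)}\bigl(\|x\|_\Omega+\|x\mathbf 1_{E^c}\|_1\bigr),$$
which completes (iii). ∎

### A.6 Proof of Proposition 6

Throughout this proof, $X$ and $S$ are restricted to $B_L$. Choose $s_1\in(s,s_*)$. Given a small $\delta$ with $s\delta<1$, choose $\delta_1<\delta$ with $s_1\delta_1>s\delta$.

On a line with primitive direction $v$, the norm $\|\cdot\|_\Omega$ is the one-dimensional norm for the interval $\langle\Omega,v\rangle$, whose length is at least $w$. There are polynomially many lines. Proposition 2(a), applied with $2L$ and $\delta_1/2$, therefore shows that
$$\kappa_y(S\cap\ell)\le e^{\delta_1L}\quad\text{for all lines }\ell\text{ and all }y\in\ell\cap B_L, \tag{7}$$
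except with probability $o(e^{-s\delta L})$. Part (a) follows from (7), Proposition 3 and Proposition 5(ii)–(iii).

For part (b), put $\epsilon=(\delta-\delta_1)/(6d+3)$. A *level set* is a non-empty set of the form $\{j\in B_L:|\chi_j|\ge t\}$ with $t>0$. There are at most $|B_L|$ of them.

We let $\mathcal X$ consist of the signals for which $\|X\|_\infty\le L$, the support is tame, (7) holds, and the following three properties hold.

**Property 1: the support is expandable.** Fix $\eta>0$ with $\rho+\eta<|\Omega|$. Call $T\subseteq B_L$ *expandable* if every $E\subseteq B_L$ with $|E|\ge L^{1.005}$ has a subset $E_0$ such that
$$|E_0|\ge\eta|E|/4,\qquad\kappa_y(T\cup E_0)\le e^{\epsilon L}\quad\text{for all }y\in E_0 .$$
Subsets of expandable sets are expandable.

To bound the probability of failure, let $Z$ be an independent Bernoulli$(\eta)$ subset of $B_L$. By Proposition 3 and Markov's inequality,
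$$\mathbb P\{S\cup Z\text{ is not tame}\mid S\}\le\eta/2,$$
except on an event of probability $C\exp(-cL^{1.001})$. For such an $S$ and any $E$, the expectation of $|E\cap Z|\,\mathbf 1\{S\cup Z\text{ is tame}\}$ is at least $\eta|E|/2$. Hence some $Z$ makes $S\cup Z$ tame and has $|E\cap Z|\ge\eta|E|/2$.

Apply Proposition 5(i) to $S\cup Z$ with $a=0.001$. The selected lines cover at most $3L^{1.004}$ sites, and deleting these from $E\cap Z$ gives $E_0$.

**Property 2: very different supports do not fit.** Let $U'\subseteq U$ be level sets and let $T\subseteq U$ be expandable. Put $E=(S\setminus T)\cap U'$, and suppose that
$$|E|\ge L^{1.005},\qquad|(S\cap U)\triangle T|\le2\sqrt L\,|E| .$$
We require, for all such choices and every $z$ supported in $T$, that
$$\|\chi X\mathbf 1_U-z\|_\Omega>e^{-2\epsilon L}\min_{U'}|\chi| . \tag{8}$$

To bound the probability of failure, fix $S,U,U',T$, choose $E_0\subseteq E$ by expandability, and condition on the amplitudes outside $E_0$. Suppose that two values of $X|_{E_0}$ both violate (8). The difference of the two residuals is supported in $T\cup E_0$, and $E_0$ is disjoint from $T$. By the bound on $\kappa_y$, the two values differ by at most $2e^{-\epsilon L}$ in every coordinate. So a violation has probability at most $(4e^{-2\epsilon L})^{\eta|E|/4}$.

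For each value of $|E|$ there are at most $(|B_L|+1)^{2\sqrt L|E|}$ choices of $T$. Since $\sqrt L\log L=o(L)$, the total probability of failure is at most $e^{-L}$.

**Property 3: no cancellation on lines.** For each line $\ell$, site $y\in\ell\cap B_L$ and set $T\subseteq\ell\cap B_L$, fix a function $Q$ as in (3). Put $t_j=j_i-y_i$, where the coordinate $i$ is non-constant on $\ell$. For $g\in\mathcal P_L$ and a level set $U$, put
$$a_j=Q(j)\,g(j)\,\chi_j\,\mathbf 1_{U\cap\ell}(j).$$
There are at most $e^{2L}$ choices of $(\ell,y,T,g,U)$. With $J=\lceil4/\epsilon\rceil$, we require for each choice that
$$\sum_{j\ne y}|a_jX_j|\le e^{\epsilon L}\beta,\qquad\text{where }\ \beta:=\max_{1\le k\le J}\Bigl|\sum_ja_jt_j^kX_j\Bigr| . \tag{9}$$

To bound the probability of failure, fix $S$ and one choice. Let $E$ consist of the $J$ sites of $(S\cap\ell)\setminus\{y\}$ with the largest $|a_j|$, or of all these sites if there are fewer. Let $\alpha$ be the largest $|a_j|$ among the remaining sites of this set, with $\alpha=0$ if there are none.

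For $z\in E$, let $\pi_z$ be the Lagrange polynomial that equals $1$ at $t_z$ and vanishes at $0$ and at the other $t_j$, $j\in E$. It has degree at most $J$ and no constant term. The nodes are distinct integers, so its coefficients and its values on $[-2L,2L]$ are at most $L^{CJ}$. Hence
$$\Bigl|a_zX_z+\sum_{j\notin E}\pi_z(t_j)a_jX_j\Bigr|\le L^{CJ}\beta\qquad(z\in E). \tag{10}$$

If $\alpha>e^{\epsilon L/2}\beta$, then $|E|=J$, and (10) confines each $X_z$, $z\in E$, to a disc of radius $L^{CJ}e^{-\epsilon L/2}$. The centres depend only on the amplitudes outside $E$, so this has probability at most $e^{-\epsilon JL+o(L)}$. A union bound over all choices gives at most $e^{-L}$.

Otherwise, (10) and $\|X\|_\infty\le L$ give $\sum_{j\ne y}|a_jX_j|\le L^{CJ}(\alpha+\beta)$, and (9) holds.

Altogether, $\mathbb P\{X\notin\mathcal X\}\le e^{-s\delta L}$ for large $L$.

**Comparing two signals.** Let $X,X'\in\mathcal X$ have supports $S,S'$. Write $\Delta=X-X'$ and take any $\tau>\|\chi\Delta\|_\Omega$. For $0\le i\le2d$, put
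$$\tau_i=\tau e^{3i\epsilon L},\qquad U_i=\{|\chi|\ge\tau_i\},\qquad m_i=|(S\triangle S')\cap U_i| .$$
If $\tau_{2d}>1$, then $|\Delta_0|\le2L\le e^{\delta L}\tau$ and we are done. So assume that $0\in U_{2d}$. Truncation gives
$$\|\chi\Delta\mathbf 1_{U_i}\|_\Omega\le\tau+2L|B_L|\tau_i\le e^{\epsilon L}\tau_i . \tag{11}$$

We claim that $m_{2d}<2L^{1.005}$. If not, then $m_i\le\sqrt L\,m_{i+1}$ for some $i<2d$, because $m_0\le|B_L|$. After exchanging the two signals if necessary, $|(S\setminus S')\cap U_{i+1}|\ge m_{i+1}/2$. Then (11) contradicts (8) with $U=U_i$, $U'=U_{i+1}$, $T=S'\cap U_i$ and $z=\chi X'\mathbf 1_{U_i}$. This proves the claim.

Since $S$ is tame, Proposition 5 with $a=0.01$ now applies to $x=\chi\Delta\mathbf 1_{U_{2d}}$. Take a selected line $\ell$ and a site $y\in\ell\cap B_L$, and put $v=g_\ell\,x\mathbf 1_\ell$. Use Property 3 with $T=S'\cap\ell$, $g=g_\ell$ and $U=U_{2d}$. Because $Q$ vanishes on $T\setminus\{y\}$, we have $Q(j)v_j=a_jX_j$ for $j\ne y$.

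By (3), by (7) for $S'$, and by Lemma 1 and Proposition 5(ii),
$$\Bigl|\sum_jQ(j)\,t_j^k\,v_j\Bigr|\le e^{\delta_1L+o(L)}\|x\|_\Omega\qquad(0\le k\le J).$$
The cases $k\ge1$ bound $\beta$ in (9). The case $k=0$ then gives $|v_y|\le e^{(\delta_1+\epsilon)L+o(L)}\|x\|_\Omega$. Finally, Proposition 5(iii) and (11) yield
$$|\Delta_0|=|x_0|\le e^{(\delta_1+(6d+2)\epsilon)L+o(L)}\tau\le e^{\delta L}\tau .$$
Letting $\tau$ decrease to $\|\chi\Delta\|_\Omega$ proves (b). ∎

### A.7 Proof of Theorem 7

Write (1) as $Y=AX+\sigma W$. Then
$$A_{kj}=\gamma_k\,p^{-1/2}e^{-2\pi\mathrm i\langle k,j\rangle/N},\qquad(2/\pi)^d\le|\gamma_k|\le1 .$$
Let $\Pi$ be the orthogonal projection of $\mathbb C^p$ onto the measured discrete frequencies. Then $\Pi=A^\dagger A$, with $\|A\|\le1$ and $\|A^\dagger\|\le(\pi/2)^d$. Also $\|Ax\|_2\le\|x\|_\Omega$ whenever $x$ is supported in a box that embeds in $\mathbb Z_N^d$.

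**Lower bounds.** Given $S$, the posterior covariance of the amplitudes is
$$\Sigma=(I+\sigma^{-2}A_S^*A_S)^{-1}.$$
Extending it by zero outside $S$, we have $\mathcal M_{\rm or}=p^{-1}\mathbb E\operatorname{tr}\Sigma=\mathbb E\Sigma_{00}$. The inequality $\operatorname{tr}\Sigma\ge m-q$ proves (a). The bound $\|A\|\le1$ gives $\mathcal M_{\rm or}\ge\rho\sigma^2/2$ for $\sigma\le1$.

Now let $s>s_*$, take $\delta$ from Proposition 2(b), and put $L=\lceil\delta^{-1}\log(1/\sigma)\rceil+L_0$ for a large constant $L_0$. Let $v$ attain the lattice width, and consider the segment $I=\{tv:t\in\mathbb Z,\ |t|\le L\}$.

With probability at least $c\sigma^s$, there is a unit vector $x$ supported in $S\cap I$ with $\|Ax\|_2\le\sigma$. For this vector,
$$\sum_{j\in I}\Sigma_{jj}\ge x^*\Sigma x\ge\bigl(1+\sigma^{-2}\|Ax\|_2^2\bigr)^{-1}\ge\tfrac12 .$$
Taking expectations gives $(2L+1)\mathcal M_{\rm or}\ge c\sigma^s$. Choosing $s<s_*+\epsilon$ proves the lower bound in (b).

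**Localization.** Fix $0<s'<s<s_*$. Shrink $\Omega$ slightly about an interior point to obtain a convex body $\Omega'$ whose volume still exceeds $\rho$ and whose exponent still exceeds $s$. Choose $\gamma>0$ with $\Omega'+[-\gamma,\gamma]^d\subseteq\Omega$. With $n=\lfloor\gamma L\rfloor$, define
$$\chi^L_j=\prod_{i=1}^d\Bigl(\frac{\sin(2\pi\gamma j_i/n)}{2\pi\gamma j_i/n}\Bigr)^{n}.$$
This window has spectrum in $[-\gamma,\gamma]^d$ and satisfies $\chi_0^L=1$. Its $i$th factor is at most $\min\{1,(L/(2\pi|j_i|))^n\}$ in modulus. For large $L$, therefore,
$$\|\chi^L\|_1\le CL^d,\qquad\sum_{j\notin B_L}|\chi^L_j|\le e^{-\gamma L}.$$

Extend $x\in\mathbb C^p$ periodically to $\mathbb Z^d$. By Poisson summation, the Fourier transforms of $\chi^Lx$ and $\chi^L\Pi x$ agree on $\Omega'$. Hence
$$\|\chi^Lx\mathbf 1_{B_L}\|_{\Omega'}\le\sum_j|\chi^L_j|\,|(\Pi x)_j|+\sum_{j\notin B_L}|\chi^L_j|\,|x_j| . \tag{12}$$
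Fix $\delta<\gamma$ small enough for Proposition 6, applied to $\Omega'$. Choose $L_0$ so large that the proposition holds for $L\ge L_0$ and the weights
$$\theta_j=\sum_{L\ge L_0}e^{\delta L}|\chi^L_j|\,\mathbf 1\{j\notin B_L\}$$
have sum at most $\frac12$.

**Upper bound.** Draw $X'$ from the posterior of $X$ given $Y$, conditionally independently of $X$, and put $\Delta=X-X'$. The pair $(X,X')$ is shift invariant in law, and $\mathbb E|\Delta_0|^2=2\mathcal M(\sigma)$.

The pairs $(X',Y)$ and $(X,Y)$ have the same law. So $A\Delta=\sigma(W'-W)$, where $W'$ is also standard Gaussian. Consequently $\|(\Pi\Delta)_j\|_{L^b}\le C_b\sigma$ for every $b<\infty$.

Let $L_1=L_0+\lceil\delta^{-1}\log(1/\sigma)\rceil$, and assume $N>2L_1$. Let $L_*$ be the first $L\in[L_0,L_1]$ for which both signals, restricted to $B_L$, lie in the set $\mathcal X$ of Proposition 6(b) for the weights $\chi^L$. Put $L_*=\infty$ if there is no such $L$. Then
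$$\mathbb P\{L_*=L\}\le Ce^{-s\delta L},\qquad\mathbb P\{L_*=\infty\}\le C\sigma^s .$$
On $\{L_*=L\}$, inequality (12) gives
$$|\Delta_0|\le e^{\delta L}\sum_j|\chi^L_j|\,|(\Pi\Delta)_j|+\sum_j\theta_j|\Delta_j| .$$

All moments of $\Delta_0$ are bounded. Minkowski's and Hölder's inequalities, together with shift invariance, now yield
$$\|\Delta_0\|_{L^2}\le C\sigma\sum_{L=L_0}^{L_1}L^de^{\delta L(1-s'/2)}+\tfrac12\|\Delta_0\|_{L^2}+C\sigma^{s'/2}.$$
If $s_*>2$, choose $s'>2$ to obtain $\mathcal M\le C\sigma^2$. Otherwise $\mathcal M\le C\sigma^{s'}L_1^{2d}$, and we choose $s'>s_*-\epsilon$. This proves (b).

The final assertions follow from (a) and (b). In the remaining case $|\Omega|=\rho$ and $w<w_c(\rho)$, first enlarge $\Omega$ slightly, which can only reduce the error. ∎

### A.8 Proof of Theorem 8

The cosine equals $\sigma_{\min}(A_S)$. We keep the notation of the localization step.

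**The angle.** For $s<s_*$, take $L=\lceil(s\delta)^{-1}\log(p\log p)\rceil$. With probability tending to one, the conclusion of Proposition 6(a) holds in the box of radius $L$ around every site. For $x$ supported in $S$, inequality (12) then gives
$$|x_y|\le e^{\delta L}\sum_j|\chi_j^L|\,|(\Pi x)_{y+j}|+\sum_j\theta_j|x_{y+j}| . \tag{13}$$
Young's inequality yields $\|x\|_2\le CL^de^{\delta L}\|Ax\|_2$. Hence $\sigma_{\min}(A_S)\ge p^{-1/s-o(1)}$.

For $s>s_*$, take $\delta$ from Proposition 2(b), and put $L=\lfloor(s\delta)^{-1}\log(p/\log^{d+1}p)\rfloor$. The grid contains at least $cp/L^d$ disjoint translates of the segment $I$. With probability tending to one, the event of Proposition 2(b) occurs on one of them. Then $\sigma_{\min}(A_S)\le e^{-\delta L}=p^{-1/s+o(1)}$. Letting $s\to s_*$ from both sides proves the first claim.

**The least-squares error.** Return to $s'<s<s_*$. Let $L_y$ be the first $L\in[L_0,C\log p]$ at which the conclusion of Proposition 6(a) holds around $y$. For large $C$, all the $L_y$ exist with probability tending to one. Put $\beta_y=L_y^de^{\delta L_y}$, with $\beta_y=0$ if $L_y$ does not exist. Then $\mathbb E\beta_y^{s'}\le C$.

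The coefficient error is $x=\sigma A_S^\dagger W$. Since $Ax$ is an orthogonal projection of $\sigma W$, each entry of $\Pi x$ has conditional variance at most $C\sigma^2$ given $S$. Take conditional $L^2$ norms in (13) with $L=L_y$, and apply Young's inequality. When all the $L_y$ exist, this gives
$$\mathbb E[\|x\|_2^2\mid S]\le C\sigma^2\sum_y\beta_y^2 .$$
If $s_*>2$, the sum is $\mathcal O_{\mathbb P}(p)$. If $s_*\le2$, it is at most $(\sum_y\beta_y^{s'})^{2/s'}=\mathcal O_{\mathbb P}(p^{2/s'})$ for every $s'<s_*$. The matching lower bound is $\mathbb E[\|x\|_2^2\mid S]\ge\sigma^2/\sigma_{\min}(A_S)^2$. ∎

### A.9 Proof of Corollary 9

For a dilate, $|\Omega|=V_0(w/w_0)^d$, so the formula for $r_c$ restates (2). Parts (a)–(c) follow from $w_c(\rho)\sim2\sqrt\rho$. In (b) we also use the inequality $V_0\ge\frac38w_0^2$ for planar convex bodies (Fejes Tóth and Makai, 1974). Equality holds for the triangle with vertices $(1,0)$, $(0,1)$ and $(-1,-1)$.

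For (d), it suffices to show that $w_c(\rho)\le\rho^{1/4}$. Let $h(t)=(1+(\rho^{-1}-1)t)^{-1}$, which is convex and decreasing. By (5) and Euler's beta integral, $w_c(\rho)=\int_0^1hf_1$ and $\rho^{1/4}=\int_0^1hf_2$, where
$$f_1(t)=\frac{2}{\pi\sqrt t\,(1+t)},\qquad f_2(t)=\frac{1}{\pi\sqrt2\;t^{3/4}(1-t)^{1/4}} .$$
These are probability densities, with means $4/\pi-1$ and $1/4$ respectively.

The ratio $f_1/f_2$ vanishes at both endpoints and has a single critical point in $(0,1)$, a root of $2t^2-5t+1$. So $f_1-f_2$ has the sign pattern $-,+,-$. Let $l$ be the affine function that agrees with $h$ at the two sign changes. Convexity gives $(h-l)(f_1-f_2)\le0$. Since $l$ is decreasing and $4/\pi-1>1/4$,
$$\int_0^1h\,(f_1-f_2)\le\int_0^1l\,(f_1-f_2)\le0 .\qquad∎$$
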